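# Curating Always-Loaded Context When Instructions Interact: Value Identification and Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The instructions in an LLM agent's context file interfere with one another. Liu, Yang and Zhao (2026) learn the best file when all interference passes through one known curve and attention loads are tied to compliance. They ask which weaker conditions suffice. We answer with *stability*: if two files dilute an instruction almost equally, they still do so after the same text is added to both. Stability allows an arbitrary unknown matrix of pairwise interference and a different unknown convex curve for each instruction.

Under stability, $\tilde O(N^2)$ sessions identify the value of every file of at most $k$ out of $N$ instructions to any fixed accuracy. For pairwise interference through a continuous curve, the condition is also necessary: without it the cost is $\tilde\Theta(N^k)$. We then determine the sample complexity under a cap on edits, up to logarithmic factors for fixed $k$. We also determine the minimax regret for small and for large caps, over horizons $T\le N^{k/4}$. The regret passes through a sequence of phases with envelope $\sqrt N\,T^{3/4}$. A cap of $m$ edits per $L$ sessions adds $\tilde\Theta(N^2L/m)$ when $m\ge4k$, and can cost polynomially more when $m$ is small.

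## 1 INTRODUCTION

An agent that maintains a web service starts each session by reading `AGENTS.md`. The file says "keep diffs small", "update the API reference", and "write a migration for every schema change". A curator adds "refactor any module you touch". The new line competes directly with the first instruction, distracts a little from the second, and leaves the third alone. No single number describes how much attention it takes.

Liu, Yang and Zhao (2026), henceforth LYZ, model the choice of such a file as an assortment problem. Their size bound allows general interactions, but their regret bound does not. It needs one known dilution curve $g$ for all instructions, loads proportional to intrinsic compliance with a known constant, and an invertible map $x\mapsto xg(x)$. These conditions let the curator recover the parameters and so predict files it has never played. LYZ leave value identification under more varied interactions as an open question.

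This raises two questions. When do a few played files determine the values of all the others? And how many sessions and edits does it take to learn them?

We answer the first by giving up on the parameters. If two groups of instructions have the same measured effect on a target instruction, the curator treats them as interchangeable for that target and extends only one of them. Compliance is a number in $[0,1]$, so few groups can be told apart. We answer the second by counting the groups that cannot be skipped in this way, and by constructing instances in which that many must be tried.

**Contributions.**
(i) A stability condition under which a quadratic number of tests identifies every value, and a dichotomy showing that it is necessary and sufficient for pairwise interference through a continuous curve (Section 3).
(ii) A polynomial-time curator, with no optimization oracle, for unknown item-specific convex curves of an unknown shared load (Section 3).
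(iii) The sample complexity of the stable class, jointly in the pool size, the accuracy and the edit cap (Section 4).
(iv) Its minimax regret, which shows that the size of a review matters as well as the review rate (Section 4).

Section 2 defines the model. All proofs are in the appendix.

## 2 MODEL

**Primitives.** We use the model of LYZ. A file is a subset $S$ of the pool $[N]$. Instruction $i$ costs $c_i>0$ tokens, and $C(S)=\sum_{i\in S}c_i$. It is relevant in a session with probability $p_i\ge p_{\min}>0$. When loaded and relevant, it is followed with probability $q_i(S)$, its *compliance*. It then yields a gain in $[-1,1]$ with mean $r_i$. With $w_i=p_ir_i$ and token price $\kappa>0$, the value of a file is
$$R(S)=\sum_{i\in S}w_iq_i(S)-\kappa C(S).$$
A file is *feasible* if $C(S)\le B$, and $S^\star$ is a best feasible file. We assume $c_i\le B$ and $\kappa c_i\le1$. The curator knows $c$, $\kappa$, $B$ and $p_{\min}$.

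Let $k\ge3$ bound the number of instructions in a feasible file. Two feasible values then differ by at most $3k$. Under an attention capacity $\sum_{i\in S}q_i(S)\le\bar Q$, Proposition 1 of LYZ lets us lower $B$ to $\bar Q/\kappa$. So $k$ need not grow with the pool.

**Feedback and edits.** For each loaded instruction, a transcript shows whether it was relevant, whether it was followed, and any realized gain. Given the file, all draws are independent across instructions and sessions. This is the magnitude feedback of LYZ. Their harm flags and gap sightings are ignored by our policies and carry no information in our lower bounds.

The file starts empty and must stay feasible. An edit adds or removes one instruction and may precede any session. At most $m$ edits are allowed in each epoch of $L$ sessions, where $1\le m\le N$. Regret is $\mathrm{Reg}_T=\sum_{t\le T}(R(S^\star)-\mathbb ER(S_t))$.

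A policy *identifies values to accuracy $\varepsilon$* on a class if, on each instance, with probability at least $2/3$, it outputs $\hat R$ with $|\hat R(S)-R(S)|\le\varepsilon$ for all feasible $S$.

**Compliance.** The first assumption is that of LYZ. The second replaces their parametric conditions.

**Assumption 1 (Monotone dilution).** $q_i(S\cup U)\le q_i(S)$ for $i\in S$.

**Assumption 2 (Stability).** There is a nondecreasing *modulus* $\omega$ such that
$$|q_i(S\cup U)-q_i(S'\cup U)|\le\omega\big(|q_i(S)-q_i(S')|\big)$$
whenever $i\in S\cap S'$, the set $U$ is disjoint from $S\cup S'$, and both unions are feasible.

A class is *stable* if its instances share a modulus with $\omega(x)\to0$ as $x\to0$. An instance is *$K$-stable* if $\omega(x)=Kx$ is a modulus, where $K\ge1$.

**Pairwise interference.** The main example is
$$q_i(S)=g_i\Big(\sum_{j\in S}a_{ij}\Big),\qquad a_{ij}\ge0,\quad g_i\text{ nonincreasing}.\tag{1}$$
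If every $g_i$ is convex, the instance is $1$-stable, because $|g_i(x+u)-g_i(x'+u)|$ is nonincreasing in $u$. No smoothness, sparsity or lower bound on the slope is needed. Without convexity, (1) is $K$-stable if the slopes of each $g_i$ stay within a factor $K$ over the range of feasible loads.

The *shared dilution* model of LYZ is the special case $q_i(S)=\theta_ig(A(S))$ with $A(S)=\sum_{j\in S}a_j$. In their benchmark analysis, the best-fitting curve is a power, a hyperbola, an exponential or a line for 20 of 24 model configurations. All four forms are convex.

Stability does not require additive loads. For example, $q_i(S)=\min_{j\in S}b_{ij}$, where only the worst conflict matters, is $1$-stable.

## 3 VALUE IDENTIFICATION

**Tests.** Fix a resolution $\eta\in(0,1]$ and a failure probability $\alpha$. Write $U+j$ for $U\cup\{j\}$. For a *target* $i$, call $U$ *admissible* if $i\notin U$ and $U+i$ is feasible, and put $f(U)=q_i(U+i)$. A *test* of $U$ plays $U+i$ for
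$$n_0=\big\lceil8\ln(5N^k/\alpha)/(p_{\min}\eta^2)\big\rceil$$
sessions. Its *reading* $\tilde f(U)$ is the fraction of relevant sessions in which $i$ was followed, or $0$ if there were none. Its *level* is $\lfloor\tilde f(U)/\eta\rfloor$. There are $M=\lfloor1/\eta\rfloor+1$ levels. A repeated request reuses the first reading.

**Algorithm 1: merge and extend, for one target $i$.**

1. Test $\emptyset$ and every admissible singleton.
2. At each level keep the $k$ cheapest singletons, or all of them if there are fewer. These instructions form the *core* $j_1,\dots,j_n$.
3. A table holds at most one set per level, and $P_0$ holds $\emptyset$. For $t=1,\dots,n$, copy $P_{t-1}$ to $P_t$. For each entry $U$ of $P_{t-1}$ with $U+j_t$ admissible, test $U+j_t$. Store it in $P_t$ at its level, unless a set of no larger cost is there.
4. To predict $f(W)$, replace the non-core members of $W$, one at a time, by unused core instructions of the same level. Let the result be $\{j_{t_1},\dots,j_{t_d}\}$ with $t_1<\dots<t_d$. Put $V_0=\emptyset$ and $V_a=U_a+j_{t_a}$, where $U_a$ is the entry of $P_{t_a-1}$ at the level of $V_{a-1}$. Return $\hat q_i(W+i)=\tilde f(V_d)$.

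The test of $\emptyset$ also gives the average gain $\tilde y_i$ of $i$ per session. Let $\hat w_i$ be $\tilde y_i/\tilde f(\emptyset)$ clipped to $[-1,1]$, reading $0/0$ as $0$. Run the algorithm for every target and set $\hat R(S)=\sum_{i\in S}\hat w_i\hat q_i(S)-\kappa C(S)$.

**Theorem 1 (Stability identifies every value).** *Under Assumptions 1 and 2, Algorithm 1 makes at most $N^2+NM\min(N,kM)$ tests over all targets. Under the edit cap it uses at most $n_0+2kL/m$ sessions per test on average. With probability at least $1-\alpha$, every feasible $S$ satisfies*
$$|\hat R(S)-R(S)|\le5k\eta+2k^2\omega(3\eta).$$

For a $K$-stable instance the error is at most $8Kk^2\eta$. So accuracy $\varepsilon$ costs a number of sessions polynomial in $N$, $k$, $K$, $1/p_{\min}$, $1/\varepsilon$ and $L/m$. If stability holds only up to a slack $\zeta$, so that $\omega(x)=Kx+\zeta$, the error grows by $2k^2\zeta$.

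**Stability is the dividing line.** Let $g:[0,\infty)\to[0,1]$ be continuous, nonincreasing and nonconstant. Let $\mathcal F_g$ consist of the instances of (1) with $g_i=g$, $p_i=c_i=1$ and $B=k$. Say that $g$ has a *ledge* if it is constant on an interval of positive length, at a value above $g(\infty)$.

**Theorem 2 (Dichotomy).** *The class $\mathcal F_g$ is stable if and only if $g$ has no ledge. Fix $g$, $k$ and a sufficiently small $\varepsilon>0$, and remove the edit cap. Up to a factor $O(\ln N)$, the number of sessions needed to identify values to accuracy $\varepsilon$ is of order $N^2$ if $\mathcal F_g$ is stable, and of order $N^k$ otherwise.*

No curve has an intermediate exponent. Without stability the curator must play a constant fraction of all files, even when it knows $g$.

**Computing the file.** Algorithm 1 evaluates $\hat R(S)$ in polynomial time. Maximizing $\hat R$ is NP-hard in general, since (1) with $g_i(x)=(1-x)^+$ encodes independent set. LYZ assume an oracle for this step. None is needed when the load is shared and only the curves differ.

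**Proposition 1 (Item-specific dilution in polynomial time).** *Let $q_i(S)=g_i(A(S))$, with unknown loads $a_j>0$ and unknown convex nonincreasing curves $g_i\ge0$ on $[0,\infty)$. Let token costs be integers. From the tests of Algorithm 1 one can compute, in time polynomial in $N$, $B$ and $1/\eta$, a feasible $\hat S$ such that $R(\hat S)\ge R(S^\star)-30k^2\eta$ with probability at least $1-\alpha$.*

## 4 LEARNING UNDER AN EDIT CAP

Let $\mathcal C$ be the class of $K$-stable instances that satisfy Assumption 1, with $K$ known. From here on, constants may depend on $k$, $K$ and $p_{\min}$. A tilde also hides a power, depending on $k$, of $\ln(N/\varepsilon)$ or $\ln(NT)$. This section counts sessions and edits and does not restrict computation.

### 4.1 Sample complexity

The right number of tests at accuracy $\varepsilon\le1$ is
$$J(\varepsilon)=N\max_{1\le s\le k-1}\min\big\{N^s,\ \varepsilon^{-s/(s-1)}\big\},$$
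where the minimum is read as $N$ for $s=1$. It satisfies $N^2\le J(\varepsilon)\le N^2/\varepsilon$ and $J(\varepsilon/2)\le4J(\varepsilon)$.

The formula has a geometric source. For one target, about $1/\varepsilon$ sets of size $s-1$ represent all the others. A set of size $s$ needs a test only if all its subsets of size $s-1$ are representatives. There are at most about $\varepsilon^{-s/(s-1)}$ such sets. The difficulty is to choose representatives that every set reaches in few exchanges, since each exchange adds error (Lemma B.1).

**Theorem 3 (Sample complexity).** *Let $N\ge N_0(k)$ and $\varepsilon\le\varepsilon_0(k)$. On $\mathcal C$, the number of sessions needed to identify values to accuracy $\varepsilon$ is*
$$\tilde\Theta\Big(J(\varepsilon)\,\big(\varepsilon^{-2}+L/m\big)\Big).$$
*The same holds for returning one $\varepsilon$-optimal file with probability $2/3$.*

In the worst case, finding one good file is as hard as valuing all of them.

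### 4.2 Regret

For $\ell\ge0$ define
$$\mathcal R(\ell)=\min\Big\{T,\ \inf_{0<\varepsilon\le1}\big[\varepsilon T+J(\varepsilon)(\varepsilon^{-2}+\ell)\big]\Big\}.$$

**Theorem 4 (Minimax regret).** *On $\mathcal C$:*

*(a) For every $m$, some policy has regret $\tilde O(\mathcal R(L/m))$.*

*(b) If $m\ge4k$, some policy has regret $\tilde O(\min\{T,\ \mathcal R(0)+N^2L/m\})$.*

*(c) Let $N\ge N_0(k)$ and $T\le N^{k/4}$. Every policy has worst-case regret $\Omega(\min\{T,\ \mathcal R(0)+N^2L/m\})$. If $m<(k-1)/2$, it has worst-case regret $\Omega(\mathcal R(L/m))$.*

The lower bounds in Theorems 3 and 4 hold with $K=1$ and attention capacity $\bar Q=1$. Some limit on $T$ is needed in (c), because over very long horizons a curator can treat each file as a separate arm.

For $k\ge4$ the first phases of the learning term are as follows.

| Horizon $T$ | Order of $\mathcal R(0)$ |
|---|---|
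| up to $N^2$ | $T$ |
| $N^2$ to $N^{7/2}$ | $N^{2/3}T^{2/3}$ |
| $N^{7/2}$ to $N^6$ | $N^{1/5}T^{4/5}$ |
| $N^6$ to $N^7$ | $N\,T^{2/3}$ |
| $N^7$ to $N^{10}$ | $N^{2/9}T^{7/9}$ |

We always have $\mathcal R(0)=O(\sqrt N\,T^{3/4})$, and this order is attained at $T=N^{4j+2}$ for integers $0\le j\le k-2$. Using Algorithm 1 in the policy of (a) gives regret $\tilde O(\sqrt N\,T^{3/4}+N\sqrt{TL/m})$, with hidden factors that are polynomial in $k$ and $K$.

**The size of a review matters.** The edit-cap term of LYZ is of order $NL/m$, so it depends on the reviewer only through the rate $m/L$. Here two reviewers with the same rate can differ polynomially. Take $k\ge24$, $T=N^6$ and $L/m=N^3$. The minimax regret is $\tilde\Theta(N^5)$ for $m=4k$ and $\tilde\Theta(N^{16/3})$ for $m=1$. A large review lets the curator run a test and restore a good file before waiting. A small review makes it wait on a poor one.

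Both the quadratic term and the failure without stability already occur inside shared dilution, once the identification conditions of LYZ are dropped.

**Proposition 2 (Shared dilution with a known curve).** *Let $N\ge N_0(k)$.*

*(a) For every $T$ there is a known convex curve for which every policy has worst-case regret $\Omega(\min\{T,N^2L/m\})$.*

*(b) There is a known continuous curve for which every policy has worst-case regret $\Omega(\min\{T,N^k\})$, even without an edit cap.*

## 5 RELATED WORK

**Context curation and assortment learning.** The model, the feedback and the edit cap are due to LYZ. Under tied loads they prove a learning term of order $T^{2/3}$ up to logarithms, and a tight edit-cap term of order $NL/m$. Assortment bandits typically estimate a specified choice model, such as the multinomial or nested logit (Agrawal et al., 2019; Chen et al., 2018). Susan et al. (2022) actively learn distributions over rankings. Berbeglia and Joret (2020) assume only regularity and obtain an approximation ratio. We compete with the exact optimum, and Assumption 2 specifies no functional form.

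**Unknown links and set functions.** Single-index bandits allow an unknown curve, and estimate the index from random features under nondegeneracy conditions (Ma and Cai, 2025; Dey et al., 2026). Our curves may have flat tails, and there need be no index. Learning a set function everywhere from value queries is studied by Goemans et al. (2009) and Balcan et al. (2012). For submodular functions, polynomially many queries leave a polynomial approximation factor. Stability permits arbitrarily small additive error.

**Techniques.** Merging histories that behave alike underlies automaton learning (Angluin, 1987) and knapsack approximation (Ibarra and Kim, 1975). Gopalan et al. (2012) learn functions of halfspaces from small sets of representative prefixes, and step 3 of Algorithm 1 belongs to this line. The link between convex generators and nonexpansive operations is classical for triangular norms (Schweizer and Sklar, 1983).

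Testing only sets whose subsets are all representatives resembles the algorithm of Möller and Buchberger (1982). We make it tolerate noise with exponential shifts, as used for graph decomposition by Miller et al. (2013). Our lower bound uses sets with distinct sums (Bose and Chowla, 1962), in the standard power-sum construction.

## 6 CONCLUSION

A curator can value unplayed files without knowing how instructions interact, provided that groups with similar effects keep similar effects as the file grows. For pairwise interference through a continuous curve, this condition separates quadratic cost from exhaustive search. For the $K$-stable class we have matched the sample complexity and the regret from above and below.

The regret bounds leave a gap for $(k-1)/2\le m<4k$. The convex subclass of (1) may admit a smaller learning term than the whole stable class. Whether language models are stable instruction by instruction is an empirical question that we have not tested. Assumption 2 involves only observable compliance rates, so it can be tested directly.

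## A PROOFS FOR SECTION 3

### A.1 Tests and Algorithm 1

**Lemma A.1 (Tests).** *Under Assumption 1, consider any adaptive sequence of at most $D$ distinct tests that includes $\emptyset$ for every target. It takes at most $D(n_0+2kL/m)$ sessions. With probability at least $1-\alpha$, every reading is within $\eta$ of its true value, and $|\hat w_i-w_i|\,q_i(S)\le4\eta$ for all $S$ and $i\in S$.*

*Proof.* Moving between two files takes at most $2k$ edits, and making removals first keeps the file feasible. The curator waits only in an epoch whose $m$ edits are spent. There are at most $2kD/m$ such epochs.

Condition on the history before a test. By the Chernoff bound, the target is relevant in at least $n_0p_{\min}/2$ sessions, except with probability $e^{-n_0p_{\min}/8}$. Given this, Hoeffding's inequality shows that the reading errs by more than $\eta$ with probability at most $2e^{-n_0p_{\min}\eta^2}$. The average gain errs by more than $\eta$ with probability at most $2e^{-n_0\eta^2/2}$. These sum to at most $\alpha/N^k$, and there are at most $N^k$ pairs of a target and an admissible set.

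On the resulting event, $|\hat w_i-w_i|\tilde f(\emptyset)\le|\tilde y_i-w_i\tilde f(\emptyset)|\le2\eta$. Also $|\hat w_i-w_i|\le2$, and $q_i(S)\le f(\emptyset)\le\tilde f(\emptyset)+\eta$ by Assumption 1. ∎

On this event, compliance estimates with error at most $e$ give
$$|\hat R(S)-R(S)|\le k(4\eta+e).\tag{2}$$

**Proof of Theorem 1.** For each target, step 1 makes at most $N$ tests. The core has at most $\min(N,kM)$ members, and each causes at most $M$ tests in step 3. Work on the event of Lemma A.1. Two tested sets of the same level then have $f$-values within $3\eta$.

Let $W$ be admissible, so $|W|\le k-1$. If $j\in W$ is not in the core, its level has $k$ core members of no larger cost. One of them, $j'$, is outside $W$. Replacing $j$ by $j'$ keeps $W$ admissible. Assumption 2, applied to $\{i,j\}$, $\{i,j'\}$ and $W\setminus\{j\}$, shows that $f$ changes by at most $\omega(3\eta)$. After at most $k-1$ replacements we reach the set $\{j_{t_1},\dots,j_{t_d}\}$ of step 4.

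Put $t_0=0$. We claim that $V_a$ was tested and offered to the table at step $t_a$, and that $C(V_a)\le\sum_{b\le a}c_{j_{t_b}}$. This holds for $a=0$. Suppose it holds for $a-1$. The cost of a table entry never rises, so $U_a$ exists and $C(U_a)\le C(V_{a-1})$. Hence $V_a$ obeys the cost bound and is admissible, so it is tested at step $t_a$.

Let $Z_a=\{j_{t_a},\dots,j_{t_d}\}$, with $Z_{d+1}=\emptyset$. Both $V_{a-1}$ and $U_a$ lie in $\{j_1,\dots,j_{t_a-1}\}$, so they are disjoint from $Z_a$. Their unions with $Z_a$ are admissible by the cost bound. They share a level, and $U_a\cup Z_a=V_a\cup Z_{a+1}$. Assumption 2 gives
$$|f(V_{a-1}\cup Z_a)-f(V_a\cup Z_{a+1})|\le\omega(3\eta).$$
Summing all the changes, $|\tilde f(V_d)-f(W)|\le\eta+2(k-1)\omega(3\eta)$. Now apply (2). ∎

### A.2 The dichotomy

**Proof of Theorem 2.** *Upper bounds.* Suppose $g$ has no ledge. Extend it continuously to $[0,\infty]$ and put
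$$\omega(y)=\max\big\{|g(x+u)-g(x'+u)|:\ x,x',u\in[0,\infty],\ |g(x)-g(x')|\le y\big\}.$$
This is a modulus for $\mathcal F_g$. If $g(x)=g(x')$, then either $x=x'$ or both values equal $g(\infty)$. So $\omega(0)=0$, and compactness gives $\omega(y)\to0$ as $y\to0$. Theorem 1 with a constant $\eta$ uses $O(N^2\ln N)$ sessions. For any $g$, testing every target with every admissible set uses $O(N^k\ln N)$ sessions.

*Lower bounds.* Let all gains equal $1$. Suppose a null instance has a list of alternatives, each of which changes some value by more than $2\varepsilon$. Suppose also that the observation law of any one file is changed by at most a fraction $\pi$ of the alternatives.

With at most $1/(4\pi)$ sessions, there is an alternative whose changed files are played under the null with probability at most $1/4$. The two output laws are then within $1/4$ in total variation. The two success events are disjoint, so they cannot both have probability $2/3$. Hence more than $1/(4\pi)$ sessions are needed.

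For any $g$, choose $u$ with $g(u)<g(0)$. The null has $a_{ij}=0$ throughout. An alternative sets one off-diagonal entry to $u$. Then $\pi\le k(k-1)/(N(N-1))$, which gives $\Omega(N^2)$.

If $g$ has a ledge $[x_0,x_1]$, take $x_1$ maximal and put $u=(x_1-x_0)/(k-2)$. The null has $a_{ii}=x_0$ and all other entries zero. For each $k$-set $H$, an alternative sets $a_{ij}=u$ for distinct $i,j\in H$. In a feasible file other than $H$, every load lies in $[x_0,x_1]$, so nothing changes. In $H$ every load is $x_1+u$, and $g(x_1+u)<g(x_1)$. Thus $\pi=1/\binom Nk$, which gives $\Omega(N^k)$. Since $k\ge3$, Theorem 1 shows that $\mathcal F_g$ is not stable in this case. ∎

### A.3 Computing the file

**Proof of Proposition 1.** We fit some convex model to the readings and optimize that model. Work on the event of Lemma A.1. A test of level $\lambda$ has true compliance in $[(\lambda-1)\eta,(\lambda+2)\eta)$.

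*Fitting.* Let $l_i^--2$ and $l_i^+-2$ be the smallest and largest levels seen for target $i$. On $(-\infty,a_i]$, replace $g_i$ by a line of negative slope that preserves convexity. For each integer $l\in[l_i^-,l_i^+]$ there is then a unique $x_{il}$ with $g_i(x_{il})=l\eta$. The true $(a,x)$ satisfies
$$a\ge0,\qquad x_{il}>x_{i,l+1},\qquad x_{i,l-1}-x_{il}\ge x_{il}-x_{i,l+1}.$$
It also satisfies $x_{i,\lambda+2}\le A(S)\le x_{i,\lambda-1}$ for each file $S$ tested for target $i$ with level $\lambda$. Inequalities with an undefined index are omitted. This system is linear and homogeneous, so the strict inequalities can be replaced by gaps of at least $1$. Linear programming finds a solution $(a',x')$.

Let $g_i'$ interpolate the points $(x'_{il},l\eta)$ linearly and be constant to their right. It is convex, nonincreasing and nonnegative. Its domain contains $[a_i',\infty)$, by the test of $\emptyset$. Put $q_i'(S)=g_i'(A'(S))$, where $A'(S)=\sum_{j\in S}a'_j$.

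On a test of level $\lambda$, $q_i'$ lies in $[(\lambda-1)\eta,(\lambda+2)\eta]$. So it is within $2\eta$ of the reading, and within $3\eta$ of its value on any test of the same level. As $q'$ is $1$-stable, the proof of Theorem 1 applies to it and gives $|q_i'-\hat q_i|\le6k\eta$. Let $R'$ be the value function of $(\hat w,q')$. On feasible files, $|R'-R|\le6k^2\eta+8k^2\eta=14k^2\eta$.

*Optimizing.* Discard all instructions with $\hat w_i\le0$. Removing them from a file does not lower $R'$. For each $x\in\{x'_{il}\}\cup\{\infty\}$, consider
$$\max\Big\{\sum_{i\in S}\big(\hat w_ig_i'(x)-\kappa c_i\big):\ A'(S)\le x,\ C(S)\le B\Big\}.$$
The objective is at most $R'(S)$. For the smallest listed $x\ge A'(S)$ it is at least $R'(S)-k\eta$, because each $g_i'$ falls by at most $\eta$ between consecutive listed points.

Round each term down to a multiple of $\eta$. A dynamic program that stores the least load for each token count and rounded value solves the rounded problem. The best file over all $x$ is $2k\eta$-optimal for $R'$. Its loss under $R$ is at most $28k^2\eta+2k\eta\le30k^2\eta$. ∎

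## B PROOFS FOR SECTION 4

### B.1 Upper bounds

Fix a target and an integer $2\le s\le k-1$, and put $\Lambda=1+\ln N$. Colour the admissible $(s-1)$-sets with $M$ colours. An *exchange* replaces an admissible $s$-set $U+j$ by $U'+j$, where $U'$ has the colour of $U$, $j\notin U'$, and $C(U')\le C(U)$.

**Lemma B.1 (Short exchanges).** *There is a family of at most $(6e^{2s}s^2\Lambda M)^{s/(s-1)}$ admissible $s$-sets that every admissible $s$-set reaches in at most $3s\Lambda$ exchanges.*

*Proof.* Order the admissible $(s-1)$-sets by cost, breaking ties arbitrarily, and write $\prec$ for this order. Give the instructions independent exponential weights $z_j$ of mean $1$. Put $z(U)=\sum_{j\in U}z_j$ and $z_{\max}=\max_jz_j$, so that $\mathbb Ez_{\max}\le\Lambda$.

Call $U$ *$x$-dominant* if it has a witness $j\notin U$ such that $z(U)\ge z(U')+x$ for every $U'\prec U$ of the same colour with $j\notin U'$.

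*Few sets are $1$-dominant.* Let $U_1\prec\dots\prec U_r$ be $1$-dominant sets with the same colour and the same $\lfloor z(U)\rfloor$, and let $j_1,\dots,j_r$ be witnesses. For $a<b$ we have $z(U_b)<z(U_a)+1$, so $j_b\in U_a$. Since $j_a\notin U_a$, the witnesses are distinct. Thus $j_2,\dots,j_r$ are distinct members of $U_1$, and $r\le s$. So at most $sM(1+sz_{\max})$ sets are $1$-dominant.

*Few sets are $(-1)$-dominant.* Add $2$ to the weight of each member of $U$. Every other $(s-1)$-set gains at least $2$ less than $U$ does. So the shift maps the event that $U$ is $(-1)$-dominant into the event that $U$ is $1$-dominant. It multiplies the density by $e^{-2(s-1)}$. The expected number of $(-1)$-dominant sets is therefore at most
$$e^{2s}sM(1+s\Lambda)\le2e^{2s}s^2\Lambda M.$$
By Markov's inequality we can fix weights with $z_{\max}\le3\Lambda$ and at most $Z=6e^{2s}s^2\Lambda M$ such sets.

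*The family.* From any admissible $s$-set, make exchanges with $U'\prec U$ and $z(U')>z(U)+1$ for as long as possible. The weight of an $s$-set lies in $[0,3s\Lambda]$, so the process stops within $3s\Lambda$ exchanges. If it stops at $W$, then each $W\setminus\{j\}$ is $(-1)$-dominant with witness $j$.

Write the terminal sets as increasing tuples, forming $\mathcal W\subseteq[N]^s$. Each projection $\mathcal W_l$ that omits coordinate $l$ has at most $Z$ elements. The inequality of Loomis and Whitney (1949) states that $|\mathcal W|^{s-1}\le\prod_{l=1}^s|\mathcal W_l|$. Hence $|\mathcal W|\le Z^{s/(s-1)}$. ∎

**Proof of Theorem 3, upper bound.** Take $\eta=\varepsilon(10kK\Lambda)^{-k}$ and put $e_s=(10kK\Lambda)^{s-1}\eta$. For each target, test $\emptyset$ and the admissible singletons.

Suppose every admissible $(s-1)$-set has an estimate in $[0,1]$ with error at most $e_{s-1}$. Colour each set by the level of its estimate, and test the family of Lemma B.1. Estimate each admissible $s$-set by the reading of a set that it reaches. By stability, an exchange changes $f$ by at most $K(2e_{s-1}+\eta)\le3Ke_{s-1}$. The new error is at most $\eta+9sK\Lambda e_{s-1}\le e_s$.

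By (2), every value has error at most $k(4\eta+e_{k-1})\le\varepsilon$. Size $s$ needs at most $\min\{N^s,\tilde O(\varepsilon^{-s/(s-1)})\}$ tests per target, so there are $\tilde O(J(\varepsilon))$ tests in all. Lemma A.1 bounds the number of sessions. The argument is valid for every $\varepsilon\le1$, and a maximizer of $\hat R$ is $2\varepsilon$-optimal. ∎

**Proof of Theorem 4(a) and (b).** Regret is always at most $3kT$, so it suffices to consider $\varepsilon\in[1/T,1]$. Take $\alpha=1/T$. Each run of the procedure above then adds at most $3k$ to the regret through its failure event.

(a) Identify values to accuracy $\varepsilon$, then move to a maximizer of $\hat R$. The regret is at most $2\varepsilon T+\tilde O(J(\varepsilon)(\varepsilon^{-2}+L/m))$.

(b) Run the procedure in phases $l=0,1,\dots$ with accuracies $\varepsilon_l=2^{-l}$. After the first phase with $\varepsilon_l\le\varepsilon$, commit to its maximizer. The *incumbent* of a phase is the maximizer from the previous phase, or $\emptyset$ in phase $0$. It loses at most $3k\varepsilon_l$ per session.

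Start a test only if at least $4k$ edits remain in the current epoch. Otherwise move to the incumbent and wait for the next epoch. Starting a test uses at most $2k$ edits, so this move is always possible.

In an epoch with waiting, more than $m-4k$ edits were spent on starting tests. So at least $\max\{1,(m-4k)/(2k)\}\ge m/(6k)$ tests began in it. If phase $l$ has $D_l$ tests, it waits in at most $1+6kD_l/m$ epochs. Since $D_l=\tilde O(N^2/\varepsilon_l)$ and $m\le N$, its waiting costs at most
$$3k\varepsilon_lL\,(1+6kD_l/m)=\tilde O(N^2L/m).$$
There are $O(\ln(2T))$ phases. The test sessions cost $\tilde O(J(\varepsilon)\varepsilon^{-2})$ in all, and the committed file costs at most $2\varepsilon T$. ∎

### B.2 The hard instances

Below, $c$ denotes positive constants that depend only on $k$, and $N$ is large in terms of $k$. Put $\delta=(k+2)^{-3}$ and let $\varepsilon\le\delta$.

**Parameters.** Put $\nu_1=N$ and $\nu_s=\min\{N,\varepsilon^{-1/(s-1)}\}$ for $s\ge2$. Let $s\le k-1$ be the smallest maximizer of $\nu_s^s$, so that $J(\varepsilon)=N\nu_s^s$.

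We claim that $\nu_s\ge\sqrt N$. This is clear for $s=1$. For $s\ge2$ we must have $\nu_{s-1}=N$, since otherwise $s\ge3$ and $\nu_{s-1}^{s-1}=\varepsilon^{-(s-1)/(s-2)}\ge\nu_s^s$. Hence $\nu_s^s\ge N^{s-1}$, which proves the claim. Set $n=\lfloor\delta\nu_s/(2k)\rfloor$. Then $k\le n\le N/2$ and $n\ge c\nu_s$.

**Labels.** Let $d=s-1$. If $d\ge1$, choose a prime $P\in(n,2n]$ and give each $j\in[n]$ the label
$$b_j=\sum_{l=1}^d(j^l\bmod P)\,(dP)^{l-1}.$$
For $|U|\le d$, the sum $b(U)=\sum_{j\in U}b_j$ has no carries in base $dP$. So it determines the first $d$ power sums of $U$ modulo $P$. By Newton's identities, distinct sets of the same size at most $d$ have distinct sums. Also $\varepsilon b(U)\le\varepsilon(2kn)^d\le\delta$. If $d=0$, only $b(\emptyset)=0$ is needed.

**Instances.** All costs, relevance probabilities and gains equal $1$. Put $B=k$ and $\kappa=\delta/k$. Call the instructions in $[n]$ *companions* and the others *anchors*. A file is *full* if it has one anchor and $k-1$ companions. There is one instance for each full file $H$, and a null instance.

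Put $\phi_t=1/(t+2)$. Consider a file whose set of companions $U$ has size $t$. Each companion has compliance $\phi_t$. If the file has several anchors, they have compliance $0$. A lone anchor $i$ has compliance $\phi_t+e_i(U)$, where
$$e_i(U)=\begin{cases}\varepsilon\,b(U),&t<s,\\ \varepsilon\,\mathbf 1\{U+i\subseteq H\},&t\ge s.\end{cases}$$
In the null instance the indicator is $0$. Always $0\le e_i\le\delta$, and $e_i=0$ for $t\ge k$.

**Lemma B.2.** *These instances satisfy Assumption 1, are $1$-stable, and have total compliance at most $1$. All full files have the same value $v$, except that $H$ has value $v+\varepsilon$. Every other feasible file has value at most $v-\delta$.*

*Proof.* For $t\le k-1$ we have $\phi_t-\phi_{t+1}\ge\delta$ and $(t+1)\phi_t+\delta\le1$. These give monotonicity and the bound on total compliance.

A companion's compliance is a convex decreasing function of $t$, so it is $1$-stable. For an anchor $i$, it suffices to show that adding one instruction to two files does not widen the gap between them. This is clear if the new instruction is an anchor. It follows from monotonicity if either file already has a second anchor. Otherwise a companion $j$ is added to distinct companion sets $U$ and $U'$ of sizes $t\le t'\le k-2$. There are four cases.

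- If $t=t'<s-1$, both label sums grow by $b_j$ and the gap is unchanged.
- If $t=t'=s-1$, the gap is at least $\varepsilon$ before, since $b(U)\ne b(U')$. It is at most $\varepsilon$ after.
- If $t=t'\ge s$, the gap is unchanged if $j\in H$ and becomes zero otherwise. Under the null it is zero throughout.
- If $t<t'$, the gap is at least $\phi_t-\phi_{t'}-\delta$ before and at most $\phi_{t+1}-\phi_{t'+1}+\delta$ after. By convexity, the first bound exceeds the second by at least
$$\phi_t-2\phi_{t+1}+\phi_{t+2}-2\delta=\frac2{(t+2)(t+3)(t+4)}-2\delta\ge0.$$

Before token costs, a full file earns $k/(k+1)$, plus $\varepsilon$ if it is $H$. Any other feasible file with one anchor earns at most $(k-1)/k+\delta$. The remaining feasible files earn at most $k/(k+2)\le(k-1)/k$. Token costs differ by at most $\kappa k=\delta$. So a file that is not full loses at least $1/(k(k+1))-2\delta\ge\delta$. ∎

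### B.3 Lower bounds

Draw $H$ uniformly. A file is *affected* if its observation law under $H$ differs from its law under the null. Such a file is a subset of $H$ with one anchor and $t\ge s$ companions. A fixed file of this form is affected with probability at most $(2/N)(k/n)^t$. Put
$$\pi=\frac2N\Big(\frac kn\Big)^s,\qquad\pi'=\frac2N\Big(\frac kn\Big)^{k/2}.$$
Every file is affected with probability at most $\pi$, and $1/\pi\ge cJ(\varepsilon)\ge cN^2$. A file with at least $k/2$ companions is affected with probability at most $\pi'$. Since $n\ge c\sqrt N$, we have $\pi'T=O(1/N)$ for $T\le N^{k/4}$.

Fix a policy, and run it under the null independently of $H$. Let $E_1$ be the expected number of sessions on affected files, and $E_2$ the expected number of distinct affected files played. Let $\tau$ be the total variation distance between the histories under the null and under $H$, averaged over $H$. Then
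$$\tau^2\le(k+1)\varepsilon^2E_1,\qquad\tau\le E_2.\tag{3}$$

For the first inequality, an affected session changes one Bernoulli mean from some $\phi\in[1/(k+1),1/3]$ to $\phi+\varepsilon$. Its Kullback–Leibler divergence is at most $\varepsilon^2/((\phi+\varepsilon)(1-\phi-\varepsilon))\le2(k+1)\varepsilon^2$. Apply the chain rule and the inequalities of Pinsker and Jensen. For the second, couple the two histories until an affected file is played.

**Proof of Theorem 3, lower bound.** Under $H$, the only $(\varepsilon/2)$-optimal file is $H$. Under the null, the output equals the random $H$ with probability at most $2/N$. Success probability $2/3$ therefore forces $\tau\ge1/2$.

In $T$ sessions, $E_1\le\pi T$. Each new nonempty file needs an edit, so $E_2\le\pi m\lceil T/L\rceil$. By (3), $T\ge c\varepsilon^{-2}/\pi$ and $\lceil T/L\rceil\ge1/(2\pi m)$. The last quantity is at least $2$, because $m\le N$. So $T\ge L/(4\pi m)$.

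Hence $T\ge cJ(\varepsilon)(\varepsilon^{-2}+L/m)$. Identification to accuracy $\varepsilon/4$ yields an $(\varepsilon/2)$-optimal file. Rescaling $\varepsilon$ changes only the constant. ∎

**Proof of Theorem 4(c).** Let $\rho$ be the policy's worst-case regret on $\mathcal C$, and fix $\varepsilon\le\delta$. If $\tau\le1/4$, then on average over $H$ the policy plays $H$ in at most a fraction $1/4+2/N\le1/2$ of the sessions. So $\rho\ge\varepsilon T/2$.

Suppose $\tau>1/4$. Let $X$ be the expected number of sessions, under the null, on files that are not full. Lemma B.2 gives $X\le\rho/\delta$. Call a file *short* if it has fewer than $k/2$ companions. Short files are not full, so $E_1\le\pi X+\pi'T$. By (3), $\rho\ge cJ(\varepsilon)\varepsilon^{-2}$.

Now let $m<(k-1)/2$. A short file is more than $m$ edits away from every full file. So an epoch that plays a short file plays no full file. An epoch plays at most $m+1$ distinct files, and only the last epoch can be incomplete. Therefore
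$$\tfrac14<E_2\le\pi(m+1)(X/L+1)+\pi'T,$$
which gives $\rho\ge cJ(\varepsilon)L/m$.

Put $F(\varepsilon)=J(\varepsilon)(\varepsilon^{-2}+\ell)$, with $\ell=L/m$ if $m<(k-1)/2$ and $\ell=0$ otherwise. We have shown that $\rho\ge c\min\{\varepsilon T,F(\varepsilon)\}$ for every $\varepsilon\le\delta$. If $F(\delta)\ge\delta T$, then $\rho\ge c\delta T$. Otherwise, since $F$ is continuous and unbounded near $0$, some $\varepsilon<\delta$ has $F(\varepsilon)=\varepsilon T$. In both cases $\rho=\Omega(\mathcal R(\ell))$.

Finally, for any $m$, take $\varepsilon=\delta$ and consider the first $T_0=\min\{T,L\lfloor1/(4\pi m)\rfloor\}$ sessions. There $\tau\le E_2\le1/4$, so $\rho\ge\delta T_0/2=\Omega(\min\{T,N^2L/m\})$. Combining the two bounds proves (c). ∎

**Proof of Proposition 2.** All costs, relevance probabilities and gains equal $1$.

(a) Put $B=2$, $\kappa=1/12$, $\gamma=1/(16T)$ and $g(x)=(1-\gamma)(1-x)^++\gamma e^{-x}$. The members of a uniformly random pair $H$ have load $1/4$, and all others have load $3/4$. Set $\theta_i=1/(2g(a_i))\le2$.

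Every singleton has compliance $1/2$ and value $5/12$. The pair $H$ has value $g(1/2)/g(1/4)-1/6\ge1/2$. Every other pair has load at least $1$ and total compliance at most $4\gamma$.

Couple the process with one in which nothing is ever followed in a pair. Except with probability $4\gamma T=1/4$, the two agree until $H$ is played. Within $T_0=\min\{T,L\lfloor\binom N2/(4m)\rfloor\}$ sessions, the second process plays $H$ with probability at most $1/4$. So the average regret is at least $T_0/24$.

(b) Put $B=k$, $\kappa=1/4$ and $\theta_i=1/2$. Let $g$ be continuous and nonincreasing, equal to $1$ on $[0,k(k-1)]$ and to $1/2$ on $[k(k-1)+1,k^2]$. The members of a uniformly random $k$-set $H$ have load $k-1$, and all others have load $k$.

Compliance is $1/2$ in $H$ and in every file of size below $k$. It is $1/4$ in every other file of size $k$. So every feasible file other than $H$ loses at least $1/4$ per session, and its compliances depend only on its size. Within $T_0=\min\{T,\lfloor\binom Nk/2\rfloor\}$ sessions, $H$ is played with probability at most $1/2$. The average regret is at least $T_0/8$. ∎
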